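# Polynomial-time estimation of partially linear single-index models under arbitrary sub-Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of partially linear single-index models need a starting value. Kernel methods supply one at a cost exponential in the number of covariates, and the known polynomial-time methods require a monotone link or a design of special form. We show that sub-Gaussian tails are enough.

For independent observations with sub-Gaussian covariates and response, the least squares criterion over bounded linear coefficients and Lipschitz links can be minimized globally, to any fixed accuracy, in time polynomial in the dimension. The design is unknown, the model may be wrong, and any fixed number of indices is allowed. If the model is correct, the link is smooth with almost everywhere nonzero derivative, and two dimension-free identification conditions hold, we obtain a polynomial-time root-$n$ consistent estimator from polynomially many observations. The degrees of these polynomials are large and depend on the constants of the problem. Under the randomized exponential time hypothesis, the minimization result fails for sub-exponential designs.

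*AMS subject classification:* 62G08; 62H12; 68Q25

*Keywords:* Curse of dimensionality; Minimum average variance estimation; Pilot estimator; Projection pursuit; Single-index model; Sub-Gaussian design

## 1. Introduction

Consider the partially linear single-index model

$$y=\beta_0^TZ+g_0(\theta_0^TX)+\varepsilon,\qquad E(\varepsilon|X,Z)=0,\tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $|\theta_0|=1$ and the link $g_0$ is unknown. The model is meant to avoid the curse of dimensionality. Its least squares criterion is not convex, however, and the classical theory starts from a good pilot estimator [7,14].

Xia and Härdle [25] asked for a pilot that can actually be constructed, without a symmetric design as in [21] and without $Eg_0'(\theta_0^TX)\ne0$ as in [15]. Their version of minimum average variance estimation (MAVE, [26]) provides one through a $p$-variate kernel. Its bandwidth $b$ must satisfy $b\to0$ and $nb^{p+2}/\log n\to\infty$, so the required sample size is exponential in $p$. A grid search needs fewer observations but exponential time. The curse of dimensionality thus returns in the first step.

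Later work removes it in special cases; see the survey [6].

- Monotone links can be fitted under general designs [18,13], and with stronger robustness guarantees under a Gaussian design [24].
- Non-monotone links are well understood for Gaussian designs [12,8], and for designs that are spherically symmetric or have nearly Gaussian projections [27,20].
- Under misspecification, a nearly best halfspace can be found for a Gaussian design [11].
- Polynomial regression [19] predicts well under much wider conditions, but it does not return an index.

To our knowledge, no polynomial-time method was available for a general link and a general light-tailed design.

In this paper we give such a method for independent sub-Gaussian observations. Theorem 1 constructs a polynomial list of directions whose projections reproduce, to a fixed accuracy, the joint law of the response and *every* projection of the covariates. Theorem 2 deduces that the least squares criterion over Lipschitz links can be minimized globally, whether or not (1.1) holds. Theorem 3 gives a root-$n$ consistent estimator in a correct, smooth and well identified model. Theorem 4 shows that Theorem 2 does not extend to sub-exponential tails, unless the randomized exponential time hypothesis fails.

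The proof rests on one observation. Take a moment of the projections of several sub-Gaussian vectors, and add a large Gaussian noise to all of the vectors but one. The moment does not change, but the noisy vectors carry too little information to predict the remaining one. What survives is a term in which two factors merge into a bounded quadratic form of the direction. By induction, all moments of a projection are determined by quadratic forms. These can be learned with $O(\log p)$ binary guesses, and we try all the guesses.

The closest earlier result is that of Diakonikolas et al. [10], which we use. They certify the moments of any sub-Gaussian law up to a constant factor; we need these moments to arbitrary accuracy, together with a direction attaining them. Anti-concentration has been certified for some non-Gaussian families in [3]. The classical theory of projections [9] concerns most directions, whereas an index may be exceptional. Our information bound is of the type in [23]. The search uses matrix multiplicative weights [2], in the way they are used to learn quantum states [1]. Related nets give quasi-polynomial algorithms for certain tensor norms [5].

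## 2. Estimation method and main results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $W_2$ for the quadratic Wasserstein distance. Call a random vector $\xi$ *standard* if

$$E\cosh(v^T\xi)\le \exp(|v|^2/2)\quad\text{for all }v.$$

Every sub-Gaussian vector is a multiple of a standard one. Throughout, $p\ge2$ and the observations are independent and identically distributed. Running time counts arithmetic operations and Gaussian draws, with spectral decompositions at polynomial cost. A random object is *accessible* if a copy can be generated in polynomial time from one new observation and independent random numbers.

A *moment form* of degree $k$ is a polynomial

$$T(\theta)=E\prod_{l=1}^k\theta^T\xi_l,$$

where $\xi_1,\dots,\xi_k\in\mathbb R^p$ are standard and arbitrarily dependent. It is accessible if $(\xi_1,\dots,\xi_k)$ is. A *state* is a positive definite matrix $\Sigma$ with trace one; it serves as a guess for $\theta\theta^T$. A *test* is a random symmetric matrix $A$ with $\|A\|\le1$. The discrepancy between $\theta$ and $\Sigma$ under this test is

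$$\Delta_A(\theta)=E|\theta^TA\theta-\operatorname{tr}(A\Sigma)|.$$

**Lemma 1.** *For even $k\geq2$ and $\delta,\gamma\in(0,1)$ there is $K=K(k,\delta,\gamma)$ with the following property. Given a state $\Sigma$ and an accessible moment form $T$ of degree $k$, one can construct an accessible test $A$ in polynomial time. With probability at least $1-\gamma$ there is a number $\tau$ such that*

$$|T(\theta)-\tau|\le\delta+K\Delta_A(\theta)\quad\text{for all }|\theta|=1.\tag{2.1}$$

The constant $K$ does not depend on the dimension or on the design. Given moment forms $T_1,\dots,T_r$ of even degree and a small $\eta>0$, we grow a binary tree with $S=\lceil\eta^{-2}\log p\rceil$ levels. Each node carries a symmetric matrix $H$, with $H=0$ at the root, and performs three steps on new observations.

*Step 1.* Put $\Sigma=e^H/\operatorname{tr}e^H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$. Add to the list the unit vector $\theta'=\sum_a\pm\sqrt{\lambda_a}\,v_a$, with independent random signs.

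*Step 2.* Form the uniform mixture of $r+3$ tests: those of Lemma 1 for $T_1,\dots,T_r$, and the matrices $v_1v_1^T$, $v_2v_2^T$ and $v_1v_2^T+v_2v_1^T$.

*Step 3.* Draw $A$ from the mixture, and give the two children the matrices $H\pm\eta A$.

The tree has at most $2p^{1/\eta^2}$ nodes.

**Theorem 1.** *For each integer $m\geq1$ and $\delta,\gamma\in(0,1)$ there is $C$ with the following property. Let $y\in\mathbb R$ and $\xi_1,\dots,\xi_m\in\mathbb R^p$ be standard, with any joint law, and let $\mu_\theta$ be the law of $(y,\theta^T\xi_1,\dots,\theta^T\xi_m)$. In time $p^C$, from at most $p^C$ independent copies, one can compute a list $\mathcal L$ in the unit ball such that, with probability at least $1-\gamma$,*

$$\sup_{|\theta|\le1}\ \min_{\theta'\in\mathcal L}W_2(\mu_\theta,\mu_{\theta'})\le\delta .$$

Now fix $L\ge1$, an integer $d\ge 1$, and a nonempty set $\mathcal G$ of $L$-Lipschitz functions $g:\mathbb R^d\to\mathbb R$ with $|g(0)|\le L$. The criterion behind MAVE is

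$$R(\beta,B,g)=E\{y-\beta^TZ-g(B^TX)\}^2,\tag{2.2}$$

to be minimized over $|\beta|\le L$, $B\in\mathbb R^{p\times d}$ with $B^TB=I$, and $g\in\mathcal G$.

**Theorem 2.** *Suppose only that $X/L$, $Z/L$ and $y/L$ are standard. For $\delta,\gamma\in(0,1)$ there is $C=C(L,d,\mathcal G,\delta,\gamma)$ such that, in time $(p+q)^C$ and from at most that many observations, one can compute an admissible $(\hat\beta,\hat B,\hat g)$ with*

$$R(\hat\beta,\hat B,\hat g)\le\inf R+\delta$$

*with probability at least $1-\gamma$.*

For model (1.1) we take $d=1$ and $\mathcal G=\mathcal G_L$, the set of functions for which $|g(0)|$, $\sup|g'|$ and the Lipschitz constant of $g'$ are at most $L$. We apply Theorem 2 to half of the sample with a small fixed $\delta$, and keep $\hat g$ fixed from then on.

The direction is refined as follows. Given $\theta$ and a new batch of $m$ observations, let $U=\theta^TX$, and let the columns of $O$ be an orthonormal basis of $\theta^\perp$. Divide the line into bins of width $m^{-1/2}$. Regress $y$ on the indicators of the occupied bins of $U$ and on

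$$V=(Z,\ \hat g'(U)O^TX).$$

If $(\beta^+,v)$ is the coefficient of $V$, put

$$\theta^+=(\theta+Ov)/|\theta+Ov|.\tag{2.3}$$

Repeat this $J=\lfloor\frac12\log_2n\rfloor$ times, with batch sizes $m_s=\lfloor n2^{s-J-2}\rfloor$, $s=1,\dots,J$. Denote the final values by $\tilde\beta$ and $\tilde\theta$.

**Theorem 3.** *Suppose that (1.1) and (C1)–(C4) in Section 5 hold: the data are sub-Gaussian, the bivariate projections of $X$ have bounded densities, $E\operatorname{Var}(Z|X)$ is bounded below, and $g_0\in\mathcal G_L$ has $g_0'\ne0$ almost everywhere. For $\gamma\in(0,1)$ there are $\delta$ and $C$, depending only on $L$, $g_0$ and $\gamma$, such that for $n\ge(p+q)^C$ the procedure runs in time $n^C$ and satisfies*

$$|\tilde\beta-\beta_0|+\min_\pm|\tilde\theta\pm\theta_0|\le C\sqrt{(p+q)/n}$$

*with probability at least $1-\gamma$.*

This is the rate of a linear regression with $p+q$ coefficients. The next result concerns randomized algorithms in the usual bit model.

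**Theorem 4.** *Let $d=L=1$, let $Z$ be absent, and let $\mathcal G$ consist of all $1$-Lipschitz $g$ with $|g(0)|\le1$. There is $\delta>0$ with the following property. Suppose that an algorithm running in time polynomial in $p$ attains $\inf R+\delta$, with probability $2/3$, for every law with*

$$y\in\{0,1\},\qquad EXX^T=I,\qquad \sup_{|\theta|=1}Ee^{\theta^TX}\le e.$$

*Then 3-SAT with $m$ clauses has a randomized algorithm with running time $\exp\{\sqrt m(\log m)^{O(1)}\}$, contrary to the randomized exponential time hypothesis.*

## 3. Examples

In these examples $L$ does not depend on $p$.

**Example 3.1.** Let $X_0$ be any standard vector. It may be discrete, multimodal or concentrated on an algebraic variety. Theorem 2 applies to $X=X_0$. After adding an independent $N(0,\sigma^2I)$ vector with $\sigma$ fixed, the density condition of Theorem 3 holds too.

**Example 3.2.** Given an unobserved regime $\omega$, let $X\sim N(\mu_\omega,\Sigma_\omega)$ with $|\mu_\omega|\le1$ and $I/2\preceq\Sigma_\omega\preceq I$. The number of regimes is unrestricted. Such a design need not be elliptical or log-concave, and it need not satisfy a dimension-free Poincaré inequality. It satisfies both conditions on $X$ in Theorem 3. So do independent, centred, uniformly bounded covariates with uniformly bounded densities [22].

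**Example 3.3.** The link $g_0(u)=\cos u$ is covered by Theorem 3. Under a symmetric design its average derivative is zero and the inverse regression curve is constant. Each of its values is taken infinitely often.

## 4. Conclusion

For independent sub-Gaussian data, the global search in semi-parametric least squares can be done to fixed accuracy in polynomial time. Neither the shape of the Lipschitz link nor the form of the design has to be restricted. Theorem 1 is not specific to least squares, since it applies to any projection index that is continuous in $W_2$ and can be estimated.

There are limitations. The exponents produced by the proof are far too large for practice. Some dependence on the link is expected, because even for Gaussian designs the statistical query lower bounds of [8] give arbitrarily large exponents. Sub-Gaussianity is required in all directions, which is stronger than boundedness of each covariate. We prove the root-$n$ rate but not semi-parametric efficiency, and we do not treat time series. Finally, Theorem 4 concerns the criterion (2.2); it leaves open estimation in a correct model with a sub-exponential design.

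## 5. Assumptions and proofs

Theorem 3 uses the following conditions.

(C1) $X/L$, $Z/L$ and $y/L$ are standard, $|\beta_0|\le L$, and $E(\varepsilon^2|X,Z)\le L$.

(C2) For all orthonormal $\theta,\vartheta$, the pair $(\theta^TX,\vartheta^TX)$ has a density bounded by $L$.

(C3) $E\operatorname{Var}(Z|X)\succeq L^{-1}I$.

(C4) $g_0\in\mathcal G_L$, and $g_0'\neq0$ almost everywhere.

Conditions (C2) and (C3) are dimension-free counterparts of (C2), (C3) and (C6) in [25].

A standard vector satisfies $E\xi\xi^T\preceq I$ and $E|v^T\xi|^k\le C_k|v|^k$. Standard vectors remain standard under averaging, conditional expectation, fixed linear contractions, and multiplication by a possibly dependent scalar in $[-1,1]$. Constant unit vectors and $N(0,I)$ vectors are standard.

Fix $k$. For even polynomials, write $f\preccurlyeq g$ if $g-f$ agrees on the unit sphere with a sum of squares of forms of degree $2k$. A square of an even or odd polynomial of degree at most $2k$ qualifies, after multiplication by powers of $|\theta|^2$. The relation is preserved by expectations.

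We use the theorem of [10]: for a centred sub-Gaussian vector $\xi$ with constant one and even $j$, the polynomial $(C\sqrt j)^j|\theta|^j-E(\theta^T\xi)^j$ is a sum of squares, with $C$ universal. Also, $j^{-1}\sum_{l\le j}x_l^j-\prod_{l\le j}x_l$ is a sum of squares for even $j$ [17]. After multiplying each $\xi_l$ by an independent sign to centre it, these facts give

$$E\prod_{l=1}^j\theta^T\xi_l\preccurlyeq C_k\qquad\text{for standard }\xi_l\text{ and even }j\le4k.\tag{5.1}$$

### 5.1. Proof of the main results

For a state $\Sigma$, let $\mathcal H_{\ge\lambda}$ and $\mathcal H_{\le\lambda}$ be the spans of the eigenvectors with eigenvalues at least $\lambda$ and at most $\lambda$, respectively. For $\Lambda\ge1$, we say that a moment form is of

- *type I* if $\xi_1\in\mathcal H_{\le\Lambda\lambda}$ and $\xi_2,\dots,\xi_k\in\mathcal H_{\ge\lambda}$;
- *type II* if $\xi_1,\xi_2\in\mathcal H_{\le\lambda/\Lambda}$ and $\xi_3,\dots,\xi_k\in\mathcal H_{\ge\lambda}$.

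**Lemma 5.1.** *Let $\xi$ be symmetric and standard. Let $W=V+G$, where $G$ is a standard normal vector independent of $(\xi,V)$. Then*

$$E|E(\xi|W)|^2\le E|V|^2,\qquad E\operatorname{tr}\{E(\xi\xi^T|W)-2I\}_+\le2E|V|^2 .$$

**Lemma 5.2.** *Let $k\ge4$ be even. Let $T$ be accessible, and either of type I, or of type II with $\Lambda\ge C_k\delta^{-2}$. Then there are fewer than $k$ products $F_j(\theta)=\prod_{l=1}^{k-2}\theta^T\zeta_{jl}$ of accessible standard vectors, random symmetric matrices $A_j$, and a fixed matrix $N$, such that*

$$\|A_j\|\le K,\qquad0\preceq N\preceq KI,\qquad\operatorname{tr}(N\Sigma)\le\delta,\tag{5.2}$$

$$\pm\Big\{T(\theta)-\sum_jE[\theta^TA_j\theta\,F_j(\theta)]\Big\}\preccurlyeq\delta+\theta^TN\theta.\tag{5.3}$$

*Here $K$ depends only on $k$, $\delta$ and $\Lambda$.*

The $\zeta_{jl}$ in this lemma are explicit, but the $A_j$ and $N$ are not.

**Lemma 5.3.** *In the setting of Lemma 5.2, with larger $C_k$ and $K$, one can compute $N$ and accessible pairs $(A_j,F_j)$ in polynomial time such that, with probability at least $1-\gamma$, (5.2) holds and (5.3) holds as an ordinary inequality on the unit sphere.*

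**Lemma 5.4.** *Assume (1.1) and (C1)–(C4). For $a>0$ there is $\delta=\delta(a,L,g_0)>0$ such that every admissible triple with $g\in\mathcal G_L$ and $R(\beta,\theta,g)\le E\varepsilon^2+\delta$ satisfies*

$$|\theta-\theta_0|\le a,\qquad\|(g'-g_0')(\theta_0^TX)\|_{L^4}\le a,$$

*possibly after replacing $(\theta_0,g_0)$ by $(-\theta_0,g_0(-\,\cdot))$.*

**Lemma 5.5.** *Assume (1.1) and (C1)–(C4). There are $a,C>0$, depending only on $L$ and $g_0$, with the following property. If $(\theta,\hat g)$ satisfies the conclusion of Lemma 5.4, $\hat g\in\mathcal G_L$ and $u\ge1$, then step (2.3) gives*

$$|\beta^+-\beta_0|+|\theta^+-\theta_0|\le\tfrac14|\theta-\theta_0|+Cu\sqrt{(p+q)/m}$$

*with probability at least $1-u^{-2}-C(p+q)m^{-1/8}$.*

**Proof of Lemma 1.** Bounds of the form (2.1) can be added. Indeed, if $A$ is the uniform mixture of $r$ tests $A_i$, then $\Delta_{A_i}\le r\Delta_A$. The number of tests and of calls to Lemma 5.3 below is bounded independently of $p$, so $\gamma$ can be divided among the calls.

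We use induction on $k$. If $k=2$, then $T(\theta)=\theta^TM\theta$ for a symmetric $M$ with $\|M\|\le1$. We estimate $M$ by a sample mean, rescale it to norm at most one if necessary, and use the estimate as the test.

Let $k\ge4$. First suppose that Lemma 5.3 applies to $T$, and use it with accuracy $\delta/8$. Then

$$\theta^TN\theta\le\delta/8+K\Delta_{N/K}(\theta).$$

Moreover,

$$E[\theta^TA_j\theta F_j]=E[\operatorname{tr}(A_j\Sigma)F_j]+E[\{\theta^TA_j\theta-\operatorname{tr}(A_j\Sigma)\}F_j].$$

By the Cauchy–Schwarz inequality, the last term is at most $C_kK\Delta_{A_j/K}(\theta)^{1/2}$ in absolute value. This is at most $\delta/(4k)+K'\Delta_{A_j/K}(\theta)$.

The first term is $K$ times an accessible moment form of degree $k-2$, because the scalar $\operatorname{tr}(A_j\Sigma)/K\in[-1,1]$ can be absorbed into $\zeta_{j1}$. Apply the induction hypothesis to it with accuracy $\delta/(4kK)$. This proves (2.1) for such $T$.

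For general $T$, fix $\kappa\in(0,1)$ and order the eigenvalues of $\Sigma$ decreasingly. Make a singleton group of each index at which their cumulative sum reaches or passes a new multiple of $\kappa$. The runs of remaining indices form the other groups. There are at most $2/\kappa+1$ groups, and each is a singleton or has eigenvalue sum at most $\kappa$.

Let $P_i$ be the projection for group $i$, let $w_i=\operatorname{tr}(P_i\Sigma)$, and let $P_{<i}=\sum_{j<i}P_j$. Then

$$T=\sum_i\ \sum_{\emptyset\ne I\subset\{1,\dots,k\}}T_{i,I},\qquad T_{i,I}(\theta)=E\prod_{l\in I}\theta^TP_i\xi_l\prod_{l\notin I}\theta^TP_{<i}\xi_l .$$

Let $\lambda$ be the largest eigenvalue in group $i$. There are three cases.

(a) The group is a singleton, or $|I|=1$. After relabelling, $T_{i,I}$ is of type I with $\Lambda=1$.

(b) The group is not a singleton and $|I|=2$. Split $P_i$ into a near part, with eigenvalues at least $\lambda/\Lambda$, and a far part. This splits $T_{i,I}$ into four forms. The form with two far factors is of type II. In each other form, all factors but at most one lie in $\mathcal H_{\ge\lambda/\Lambda}$, and both factors from $I$ lie in $\mathcal H_{\le\lambda}$. These forms are of type I, with $\lambda/\Lambda$ in place of $\lambda$.

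(c) The group is not a singleton and $|I|\ge3$. Hölder's inequality gives

$$|T_{i,I}(\theta)|\le C_k|P_i\theta|^3\le C_k\{w_i^{3/2}+\tfrac32\Delta_{P_i}(\theta)\}.$$

The sum of $w_i^{3/2}$ over these groups is at most $\sqrt\kappa$.

Choose $\kappa$ so that the constant terms in (c) total at most $\delta/2$. The number of forms in (a) and (b) is then at most some $r=r(k,\delta)$. Choose $\Lambda$ large enough to treat each of them with accuracy $\delta/(2r)$. Adding the bounds completes the induction. □

**Proof of Theorem 1.** We first show that the tree matches the values of moment forms $T_1,\dots,T_r$ of even degree. Use Lemma 1 with accuracy $\delta_1$ and failure probability $1/(4r)$.

Fix a unit vector $\theta$. Follow the path which, at level $s$, takes the sign $\sigma_s$ of $\theta^TA_s\theta-\operatorname{tr}(A_s\Sigma_s)$. For $\eta\le1$, the Golden–Thompson inequality gives

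$$\log\operatorname{tr}e^{H_s+\eta\sigma_sA_s}\le\log\operatorname{tr}e^{H_s}+\eta\sigma_s\operatorname{tr}(A_s\Sigma_s)+\eta^2 .$$

Also $\log\operatorname{tr}e^H\ge\theta^TH\theta$. Summing along the path,

$$\sum_{s=1}^S|\theta^TA_s\theta-\operatorname{tr}(A_s\Sigma_s)|\le\eta^{-1}\log p+\eta S\le2\eta S.$$

Each $A_s$ is a new draw from the mixture at its node. Hence, at a uniformly chosen node of the path, the discrepancy $\Delta$ for that mixture satisfies $E\Delta(\theta)\le2\eta$.

Consider this node and put $e=(r+3)\Delta(\theta)$. The three deterministic tests give

$$(v_1^T\theta)^2\ge\lambda_2-e,\qquad(v_2^T\theta)^2\ge\lambda_2-e,\qquad2|v_1^T\theta||v_2^T\theta|\le e.$$

Thus $\lambda_2\le2e$. For a fixed symmetric $A$ with $\|A\|\le1$, the variable $\theta'^TA\theta'$ has mean $\operatorname{tr}(A\Sigma)$ and variance

$$4\sum_{a<b}\lambda_a\lambda_b(v_a^TAv_b)^2\le4\lambda_2 .$$

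It follows that $E\Delta(\theta')\le4\sqrt{(r+3)\eta}$.

With probability at least $3/4$, (2.1) holds at this node for all $r$ forms. In that case

$$|T_i(\theta)-T_i(\theta')|\le2\delta_1+K(r+3)\{\Delta(\theta)+\Delta(\theta')\}.$$

Choose $\eta$ small, independently of $p$. By Markov's inequality, all these differences are at most $3\delta_1$ with probability at least $1/2$.

The vectors $(T_i(\theta))_{i\le r}$ lie in a bounded subset of $\mathbb R^r$, so they have a $\delta_1$-net of bounded size. Repeat the tree a bounded number of times and take a union bound over this net. With probability at least $1-\gamma$, the combined list matches every unit $\theta$ within $4\delta_1$.

It remains to pass from moments to laws. The laws on $\mathbb R^{m+1}$ with standard coordinates form a $W_2$-compact set, on which the moments are continuous and separate points. Hence there are an even $k$ and $\delta_2>0$ such that agreement of all moments of order at most $k$ within $\delta_2$ implies $W_2$-distance at most $\delta$.

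Map $\theta$ in the unit ball to the unit vector

$$\vartheta=(1,\theta,\sqrt{1-|\theta|^2})/\sqrt2\in\mathbb R^{p+2}.$$

Let $e_0$ be the first coordinate vector, and embed the $\xi_j$ in the middle block. For multi-indices $\alpha$ with sum $|\alpha|\le k$, use the moment forms

$$T_\alpha(\vartheta)=E\Big[(\vartheta^Te_0)^{k-|\alpha|}(y\,\vartheta^Te_0)^{\alpha_0}\prod_j(\vartheta^T\xi_j)^{\alpha_j}\Big].$$

At $\vartheta$ they equal $2^{-k/2}$ times the moments of $\mu_\theta$.

Let $\vartheta'$ match these values within $4\delta_1$, and change its sign if needed so that $e_0^T\vartheta'\ge0$. The form with $\alpha=0$ shows that $e_0^T\vartheta'\to2^{-1/2}$ as $\delta_1\to0$. Let $\theta'$ be the projection onto the unit ball of $\sqrt2$ times the middle block of $\vartheta'$. Moment forms are Lipschitz on bounded sets, with constants free of $p$. So for small $\delta_1$, the moments of $\mu_{\theta'}$ and $\mu_\theta$ agree within $\delta_2$. □

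**Proof of Theorem 2.** Apply Theorem 1 to the response $y/L$ and the parameter $(\beta/L,\operatorname{vec}B)/\sqrt{d+1}$. Choose the $\xi_j$ so that their projections are fixed multiples of $\beta^TZ$, $B^TX$, $\beta^TG_0$ and $B^TG$. Here $G_0$ and $G$ are simulated independent standard normal vectors.

For every admissible $(\beta,B)$, the list contains $(\beta',B')$ for which the joint law of these projections and $y$ is as close as we wish in $W_2$. The normal projections ensure that $|\beta'|$ is close to $|\beta|$ and that $B'^TB'$ is close to $I$. We may therefore replace each list element by the nearest admissible pair.

The quantity $R^{1/2}$ is Lipschitz in the law of $(y,\beta^TZ,B^TX)$, uniformly over $\mathcal G$. Also, $\mathcal G$ is totally bounded in the norm $\sup_u|g(u)|/(1+|u|^2)$. Combining the list with a fixed finite net of $\mathcal G$ gives polynomially many triples, one of which has risk at most $\inf R+\delta/2$.

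The squared residuals have bounded variance. By Chebyshev's inequality and a union bound, a new sample of polynomial size estimates all these risks within $\delta/4$. Select the smallest. □

**Proof of Theorem 3.** Take $a$ from Lemma 5.5 and $\delta$ from Lemma 5.4. By Theorem 2, the pilot satisfies the conclusion of Lemma 5.4 with probability at least $1-\gamma/3$.

At step $s$, apply Lemma 5.5 conditionally on the earlier batches, with $u_s=u(5/4)^{J-s}$. The additive error at that step is

$$x_s\le Cu\sqrt{(p+q)/n}\;(1.77)^{J-s}\le Cu\sqrt{p+q}\;n^{-0.08}.$$

For $n\ge(p+q)^C$ with $C$ large, this is at most $a/2$. Hence all iterates stay within $a$ of $\theta_0$.

The failure probabilities sum to at most $3u^{-2}+C(p+q)n^{-1/16}$. This is below $2\gamma/3$ for a suitable $u$ and a large enough exponent. The final error is at most

$$4^{-J}a+\sum_{s\le J}4^{s-J}x_s\le C\sqrt{(p+q)/n}.\qquad\square$$

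**Proof of Theorem 4.** We use the following result of Harrow and Montanaro [16]; its relevance to fourth moments was shown in [4]. For every fixed $s>0$, 3-SAT with $m$ clauses has a protocol with two unentangled quantum proofs of $\sqrt m(\log m)^{O(1)}$ qubits, completeness one and soundness $s/2$.

Take the span of the eigenvectors of its acceptance operator with eigenvalues at least $1/2$. This is a subspace $\mathcal W$ of complex $D\times D$ matrices, with $D=\exp\{\sqrt m(\log m)^{O(1)}\}$, computable in time polynomial in $D$. If the formula is satisfiable, $\mathcal W$ contains a matrix of rank one. Otherwise $\|\Theta\|^2\le s\|\Theta\|_F^2$ for all $\Theta\in\mathcal W$.

Let $\Theta_1,\dots,\Theta_p$ be an orthonormal basis of $\mathcal W$ over the reals, and let $y$ be a fair Bernoulli variable. If $y=0$, take $X\sim N(0,I)$. If $y=1$, take

$$X_j=\sqrt2\operatorname{Re}(z^T\Theta_jz'),$$

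with independent standard complex normal vectors $z,z'$.

Given $y=1$, the projection $\theta^TX$ has the law of $\sum_is_i\ell_i$. Here the $s_i$ are the singular values of $\sum_j\theta_j\Theta_j$, and the $\ell_i$ are independent Laplace variables of variance one. For unit $\theta$, this law has variance one, and its exponential moment is $\prod_i(1-s_i^2/2)^{-1}\le2$. So the design satisfies the stated conditions.

If the formula is satisfiable, then for some $\theta$ the conditional means of $\cos(\theta^TX)$ given $y=1$ and $y=0$ are $2/3$ and $e^{-1/2}$. A link of the form $c_1+c_2\cos u$ then gives $\inf R\le1/4-c$, for an absolute $c>0$.

If it is not satisfiable, Lindeberg's theorem shows that the law of $\sum_is_i\ell_i$ tends to $N(0,1)$ in $W_2$ as $s\to0$, uniformly in $\theta$. For small $s$ this gives $\inf R\ge1/4-c/4$.

Take $\delta=c/4$, run the algorithm on simulated data, and estimate the risk of its output by simulation. This decides satisfiability in time polynomial in $D$. □

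### 5.2. Proofs of Lemmas 5.1–5.5

**Proof of Lemma 5.1.** Let $D(W)$ be the Kullback–Leibler divergence of the conditional law of $\xi$ from its marginal law. By data processing for mutual information,

$$ED(W)=I(\xi;W)\le I(V;W)\le E|V|^2/2.$$

The Donsker–Varadhan inequality gives $v^TE(\xi|W)\le D(W)+|v|^2/2$ for all $v$. Taking $v=E(\xi|W)$ proves the first claim.

For a projection $\Pi$ of rank $r$ and an independent standard normal vector $G'$,

$$Ee^{|\Pi\xi|^2/4}=Ee^{G'^T\Pi\xi/\sqrt2}\le Ee^{|\Pi G'|^2/4}=2^{r/2}.$$

Hence $\operatorname{tr}\{\Pi E(\xi\xi^T|W)\}\le4D(W)+2r$. Take $\Pi$ to be the projection on the eigenvectors of $E(\xi\xi^T|W)$ with eigenvalues above $2$. □

**Proof of Lemma 5.2.** *Type I.* Multiply $\xi_1$ and $\xi_2$ by a common independent sign, so that $\xi_1$ is symmetric. Let $Q=\lambda^{1/2}\Sigma^{-1/2}$ on $\mathcal H_{\ge\lambda}$, and $Q=0$ on its orthogonal complement. Then $\|Q\|\le1$ and $Q\Sigma Q\preceq\lambda I$.

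Fix $\rho\in(0,1)$, and let $G_2,\dots,G_k$ be independent standard normal vectors in $\mathcal H_{\ge\lambda}$. Put

$$W_l=\rho\lambda^{-1/2}\Sigma^{1/2}\xi_l+G_l,\qquad y_l=\rho^{-1}QW_l=\xi_l+\rho^{-1}QG_l,$$

and $a=E(\xi_1|W_2,\dots,W_k)$. Since $E\xi_l^T\Sigma\xi_l\le1$, Lemma 5.1 gives $E|a|^2\le k\rho^2/\lambda$. Since $a\in\mathcal H_{\le\Lambda\lambda}$,

$$Eaa^T\preceq I,\qquad\operatorname{tr}(\Sigma Eaa^T)\le k\Lambda\rho^2.\tag{5.4}$$

The $G_l$ are independent and centred, so replacing each $\xi_l$, $l\ge2$, by $y_l$ leaves $T$ unchanged. We may then replace $\xi_1$ by $a$. Changing the $y_l$ back one at a time gives

$$T(\theta)=E\Big[\theta^Ta\prod_{l\ge2}\theta^T\xi_l\Big]+\sum_{j=2}^kc_jE[(\theta^Ta)(G_j^TQ\theta)F_j],\tag{5.5}$$

where

$$F_j=\prod_{2\le l<j}\theta^T(\rho y_l/2)\prod_{l>j}\theta^T\xi_l,\qquad c_j=\rho^{-1}(2/\rho)^{j-2}.$$

The vectors $\rho y_l/2$ are standard and accessible.

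By (5.1) and the inequality $\pm2xx'\le x^2/s_0+s_0x'^2$, both signs of the first term in (5.5) are

$$\preccurlyeq s_0^{-1}\theta^T(Eaa^T)\theta+C_ks_0.$$

Choose $s_0$ and then $\rho$ so that $C_ks_0\le\delta/2$ and $k\Lambda\rho^2/s_0\le\delta/2$.

Now fix $j$. Let $\mathcal R$ be generated by all the $\xi_l$ and by the $G_l$ with $l\neq j$, and put $B=E(aG_j^T|\mathcal R)$. The product $F_j$ is $\mathcal R$-measurable, so the $j$th expectation in (5.5) equals $E[\theta^TBQ\theta\,F_j]$.

Bessel's inequality gives $BB^T\preceq E(aa^T|\mathcal R)$. Hence $EBB^T\preceq I$ and $E\|B\|_F^2\le k/\lambda$. Let $\Pi$ be the spectral projection of $B^TB$ on $(M^2,\infty)$. Then

$$\operatorname{tr}\{\Sigma E(Q\Pi Q)\}\le\lambda E\operatorname{rank}\Pi\le k/M^2.\tag{5.6}$$

Take $A_j$ to be the symmetric part of $c_jB(I-\Pi)Q$. Its norm is at most $c_jM$. For the remainder and any $s>0$,

$$\pm2\theta^TB\Pi Q\theta\,F_j\preccurlyeq s|B^T\theta|^2+s^{-1}F_j^2|\Pi Q\theta|^2,$$

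$$2F_j^2|\Pi Q\theta|^2\preccurlyeq s^{-2}|\Pi Q\theta|^2+s^2F_j^4 .$$

The second line uses $|\Pi Q\theta|^2\preccurlyeq1$. Taking expectations and using (5.1),

$$\pm E[\theta^TB\Pi Q\theta F_j]\preccurlyeq C_ks+s^{-3}\theta^TE(Q\Pi Q)\theta .$$

Write $\Pi_j$ for the projection belonging to $j$, and set

$$N=s_0^{-1}Eaa^T+s^{-3}\sum_jc_jE(Q\Pi_jQ).$$

Choose $s$ small and then $M$ large. Now (5.2) and (5.3) follow from (5.4) and (5.6).

*Type II.* We have

$$(\theta^T\xi_1)(\theta^T\xi_2)=(\theta^Tu_+)^2-(\theta^Tu_-)^2,\qquad u_\pm=(\xi_1\pm\xi_2)/2.$$

It suffices to treat one of these standard vectors, say $u$. We make it symmetric by an independent sign.

For $l\ge3$ put $W_l=\xi_l+G_l$, with $G_l$ as above. Let

$$F=\prod_{l\ge3}\theta^T(W_l/2),\qquad \bar A=E(uu^T|W_3,\dots,W_k).$$

Then

$$E\Big[(\theta^Tu)^2\prod_{l\ge3}\theta^T\xi_l\Big]=2^{k-2}E[\theta^T\bar A\theta\,F].$$

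Write $\bar A=A'+A''$ with $A''=(\bar A-2I)_+$, so that $\|A'\|\le2$.

The space $\mathcal H_{\ge\lambda}$ has dimension at most $1/\lambda$, so Lemma 5.1 gives $E\operatorname{tr}A''\le2k/\lambda$. The range of $A''$ lies in $\mathcal H_{\le\lambda/\Lambda}$. Therefore

$$\operatorname{tr}(\Sigma EA'')\le2k/\Lambda,\qquad 0\preceq EA''\preceq I.$$

Since $0\preceq A''\preceq\bar A$,

$$\pm2\theta^TA''\theta\,F\preccurlyeq\Lambda^{1/2}\theta^TA''\theta+\Lambda^{-1/2}\theta^T\bar A\theta\,F^2 .$$

By (5.1), $E[\theta^T\bar A\theta F^2]=E[(\theta^Tu)^2F^2]\preccurlyeq C_k$. Thus the contribution of $u$ satisfies (5.2) and (5.3) with $A_j=2^{k-2}A'$, $N=2^{k-3}\Lambda^{1/2}EA''$, and $C_k\Lambda^{-1/2}$ in place of $\delta$. □

**Proof of Lemma 5.3.** Apply Lemma 5.2 with $\delta/4$. Replace each $\zeta_{jl}$ by its average with a new standard normal vector, and multiply $A_j$ by $2^{k-2}$. This leaves (5.3) unchanged. We continue to write $K$ for the bound in (5.2).

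Let $\Phi_j=\bigotimes_l\zeta_{jl}$ and $\Gamma_j=E\Phi_j\Phi_j^T$. Then $F_j=\Phi_j^T\theta^{\otimes(k-2)}$, and the added noise ensures that $\Gamma_j\succeq4^{2-k}I$.

Project each entry of $A_j$, in $L^2$, onto the span of the entries of $\Phi_j$. The result has the form

$$\tilde A_j=\sum_\alpha\Phi_{j\alpha}H_{j\alpha},$$

with fixed symmetric matrices $H_{j\alpha}$. The projection does not change $E[\theta^TA_j\theta F_j]$, and it does not increase $E|A_jv|^2$ for any $v$. Hence the following system in $(H,N)$ is feasible:

- $\sum_{\alpha,\alpha'}(\Gamma_j)_{\alpha\alpha'}H_{j\alpha}H_{j\alpha'}\preceq K^2I$ for each $j$;
- $0\preceq N\preceq KI$ and $\operatorname{tr}(N\Sigma)\le\delta/4$;
- relation (5.3), with $\tilde A_j$ in place of $A_j$ and $\delta/4$ in place of $\delta$.

This is a semidefinite program of size $p^{O(k)}$. The first constraint is a linear matrix inequality by Schur complementation, and the last expression is linear in $(H,N)$. The lower bound on $\Gamma_j$ bounds all the $H_{j\alpha}$ by a constant. The Gram matrices of the sums of squares are polynomially bounded as well.

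The unknown data of the program are the coefficients of $T$ and the entries of the $\Gamma_j$. They are means of accessible variables with bounded variance. Polynomially many observations therefore estimate all of them to any prescribed inverse-polynomial accuracy, with probability at least $1-\gamma$.

Every even monomial $f$ of degree at most $4k$ satisfies $\pm f\preccurlyeq1$. Errors in the coefficients can thus be absorbed into $\delta$. The estimated program with relaxed constants is strictly feasible, and it can be solved in polynomial time. Its solution satisfies, for the true law,

$$E\tilde A_j^2\preceq4K^2I,\qquad 0\preceq N\preceq2KI,\qquad\operatorname{tr}(N\Sigma)\le\delta,$$

and (5.3) on the unit sphere with $\delta/2$.

It remains to truncate. Let $\Pi$ be the spectral projection of $\tilde A_j$ for eigenvalues exceeding $M$ in absolute value, and put $A_j=\tilde A_j(I-\Pi)$. For unit $\theta$,

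$$E|\Pi\theta|^4\le E|\Pi\theta|^2\le4K^2/M^2.$$

Hölder's inequality gives

$$E|\theta^T\tilde A_j\Pi\theta\,F_j|\le E\big[|\tilde A_j\theta|\,|\Pi\theta|\,|F_j|\big]\le C_kK^{3/2}M^{-1/2}.$$

This is below $\delta/(2k)$ for large $M$. The matrix $A_j$ is an explicit function of $\Phi_j$, so $(A_j,F_j)$ is accessible. If the estimated program cannot be solved, we output zero matrices. □

**Proof of Lemma 5.4.** By (C1) and (C2), the laws of the unit projections of $X$ are tight and uniformly absolutely continuous.

Suppose the lemma fails. Then there is a sequence of designs, of any dimensions, and of triples violating the conclusion, whose excess risks

$$E\{(\beta-\beta_0)^TZ+g(\theta^TX)-g_0(\theta_0^TX)\}^2$$

tend to zero. By (C3), the excess risk is at least $|\beta-\beta_0|^2/L$. Hence $g(\theta^TX)-g_0(\theta_0^TX)\to0$ in $L^2$.

If the sine of the angle between $\theta$ and $\theta_0$ is at least $s>0$, then $(\theta_0^TX,\theta^TX)$ has density at most $L/s$. Consequently, for $M,t>0$,

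$$P\{|g(\theta^TX)-g_0(\theta_0^TX)|\le t\}\le\frac{2ML}{s}\sup_c\operatorname{Leb}\{|u|\le M:|g_0(u)-c|\le t\}+\frac{2L^2}{M^2}.$$

By (C4), every level set of $g_0$ is null, so the supremum tends to zero with $t$. The right side is therefore below $1/2$ for suitable fixed $M$ and $t$, which contradicts the $L^2$ convergence. So $|\theta-\theta_0|\to0$ after a choice of sign. Along a subsequence the sign is constant.

It follows that $h=g-g_0$ satisfies $h(\theta_0^TX)\to0$ in $L^2$. Pass to a further subsequence along which $h\to h_\infty$ in $C^1$ on compact sets, and the law of $\theta_0^TX$ converges weakly to some $\nu$. The law $\nu$ is absolutely continuous, and $h_\infty=0$ $\nu$-almost everywhere. Hence $h_\infty'=0$ $\nu$-almost everywhere. Since $h'$ is bounded, $h'(\theta_0^TX)\to0$ in $L^4$. This is a contradiction. □

**Proof of Lemma 5.5.** Let $t=|\theta-\theta_0|\le a$. As $\hat g'$ and $g_0'$ are Lipschitz, $\|(\hat g'-g_0')(U)\|_{L^4}\le Ca$.

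*The population design.* By (C2), (C4) and uniform absolute continuity, there is $s=s(L,g_0)>0$ such that

$$P\{|g_0'(U)|\le2s\}\le0.1,\qquad P\{|\vartheta^TX-c(U)|\le s\}\le0.1,$$

for every unit $\vartheta\perp\theta$ and every function $c$. For small $a$, also $P\{|(\hat g'-g_0')(U)|>s\}\le0.1$. Thus

$$E\operatorname{Var}\{\hat g'(U)\vartheta^TX|U\}\ge0.7s^4.$$

The square root of $E\operatorname{Var}\{b^TZ+\hat g'(U)v^TO^TX|U\}$ is therefore at least $0.8s^2|v|-L|b|$. By (C3), it is also at least $|b|/\sqrt L$. Hence $E\operatorname{Var}(V|U)\succeq cI$, with $c>0$ independent of $a$.

*The sample design.* Let $\tilde V=V-E(V|\text{bin})$. Let $\pi_b$ be the probability of bin $b$, $m_b$ its count, and $\bar V_b$ the sample mean of $\tilde V$ in it. The within-bin sample covariance of $V$ is

$$\hat S=m^{-1}\sum_i\tilde V_i\tilde V_i^T-\sum_b(m_b/m)\bar V_b\bar V_b^T .$$

The first term has mean at least $cI$, and its expected Frobenius deviation is at most $C(p+q)m^{-1/2}$. The second term has expected trace at most

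$$\sum_b\min(\pi_b,1/m)E(|\tilde V|^2|b)\le C(p+q)\Big\{\sum_b\min(\pi_b,1/m)\Big\}^{1/2}\le C(p+q)m^{-1/8}.$$

The first inequality is Cauchy–Schwarz. The second follows by treating $|U|\le m^{1/4}$ and $|U|>m^{1/4}$ separately. Hence $\hat S\succeq cI/2$, except with probability $C(p+q)m^{-1/8}$.

*The regression.* Put $v_0=O^T\theta_0$, so that $|\theta+Ov_0-\theta_0|\le t^2$. Let $\bar U$ be the centre of the bin containing $U$. Taylor's formula gives

$$y=g_0(\bar U)+(\beta_0^T,v_0^T)V+r+\varepsilon,$$

with

$$\|r\|_{L^2}\le C(at+m^{-1/2}),\qquad\|r\|_{L^4}\le C(t+m^{-1/2}).$$

By Chebyshev's inequality, the empirical $L^2$ norm of $r$ is at most $C(at+m^{-1/2})$, except with probability $C/(a^4m)$. On the event $\hat S\succeq cI/2$, the contribution of $r$ to the error in $(\beta^+,v)$ is at most $\sqrt{2/c}$ times this norm.

Given the covariates, the contribution of $\varepsilon$ has second moment at most $L\operatorname{tr}(\hat S^{-1})/m\le C(p+q)/m$. It exceeds $Cu\sqrt{(p+q)/m}$ with probability at most $u^{-2}$.

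The normalization in (2.3) at most doubles the distance to $\theta_0$. The total error is thus at most $Cat+Cu\sqrt{(p+q)/m}$, where this $C$ does not depend on $a$. Choose $a$ with $Ca\le1/4$. □
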